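# The Dimension Dependence of Information Estimation in Noisy Neural Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the difficulty of estimating the information carried by a noisy neural layer grows with the width $d$ of the layer. This is the problem of entropy estimation under Gaussian convolution. Earlier work showed that the cost is exponential in $d$, but left the exponent undetermined. For subgaussian activations with signal-to-noise ratio $S$, we show that the sample complexity is $(1+S^2)^{\Theta(d)}$, up to polynomial factors. The plug-in estimator needs $\Omega((1+S)^{d/2})$ samples, so it is exponentially suboptimal when the noise is strong. For activations of bounded norm, we find the exact exponent of the minimax risk at every noise level and every exponential sample size. There the plug-in estimator attains the optimal exponent.

## I. Introduction

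A claim about the information in a hidden layer can only be tested if that information can be measured. The debate over compression in neural networks [1], [2] made this a practical concern. In a deterministic network the information is typically infinite or constant, so Goldfeld et al. [3] added Gaussian noise to the activations. The task is then to estimate the entropy of an unknown distribution convolved with a known Gaussian, from samples taken before the noise is added.

This task was studied in [4], [5]. For a layer of width $d$, the plug-in estimator has risk at most $e^{O(d)}/\sqrt n$ on bounded and on subgaussian activations. For activations in a cube, every estimator needs exponentially many samples. On this basis, [5] describes the plug-in estimator as rate-optimal in both $n$ and $d$.

But the two exponentials were not matched, and the exponent decides whether a measurement is feasible. We ask what the true exponent is, and whether the plug-in estimator attains it. The answer depends on the class of activations.

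For subgaussian activations, the logarithm of the sample complexity is of order $d\log(1+S^2)$, up to logarithmic terms. It is therefore *quadratic* in a small signal-to-noise ratio $S$, while that of the plug-in estimator is linear. At $S=d^{-1/2}$, for example, $O(d^4/\eta^2)$ samples give accuracy $\eta$, whereas the plug-in estimator needs at least $e^{(1/2-o(1))\sqrt d}$. We prove this in Section IV.

For activations in a Euclidean ball, such as those of a normalized layer, we compute the exponent of the minimax risk exactly. It has four phases, and the plug-in estimator attains it in all of them. The main step is to show that no distribution on the ball is exponentially worse for this estimator than the uniform distribution on the sphere. This is done in Section V.

Section II fixes notation, and Section III reviews earlier work and the tools we borrow. Section VI concludes. The lemmas are proved in the Appendix.

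## II. Notation and Assumptions

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. The activation $X\in\mathbb R^d$ has unknown law $P$. After rescaling, the layer outputs $Z=X+G$, where $G$ is an independent standard Gaussian vector with density $\varphi$. Write
$$q_P=P*\varphi,\qquad f_P(x,z)=\frac{\varphi(z-x)}{q_P(z)},$$
$$I(P)=I(X;Z)=h(q_P)-\tfrac d2\log(2\pi e).$$
When it has no arguments, $f_P$ means $f_P(X,Z)$. We consider two classes:

- $\mathcal G(S)$ contains the laws with $\mathbb Ee^{\langle\alpha,X-\mathbb EX\rangle}\le e^{S|\alpha|^2/2}$ for all $\alpha\in\mathbb R^d$. This is the $K$-subgaussian class of [5] at noise level $\sigma$, with $S=K^2/\sigma^2$.
- $\mathcal B(S)$ contains the laws with $|X|^2\le dS$ almost surely.

On both classes, $0\le I(P)\le dR_0$, where $R_0=\frac12\log(1+S)$. The minimax risk over a class $\mathcal P$ is
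$$\mathrm{Risk}_n(\mathcal P)=\inf_{\hat I}\sup_{P\in\mathcal P}\mathbb E|\hat I-I(P)|.$$
The estimator sees $n$ independent samples of $X$, knows $S$, and may be randomized. We may always clip it to $[0,dR_0]$. The empirical measure is $P_n$, and the plug-in estimator is $I(P_n)$.

## III. Background

### A. The Plug-in Estimator

The bias of the plug-in estimator is the expected divergence between $q_{P_n}$ and $q_P$. Its behavior in fixed dimension is studied in [5], [6]. The same quantity arises in channel resolvability, where its exponent is known for *given* i.i.d. and constant-composition inputs to discrete channels [7], [8]. Our problem requires the worst case over all inputs. The first bound below uses the standard resolvability argument of [7].

**Lemma 1.** *For $P\in\mathcal G(S)\cup\mathcal B(S)$ and $0<\lambda\le1$,*
$$\mathbb E|I(P_n)-I(P)|\le\frac{\mathbb Ef_P^\lambda}{\lambda n^\lambda}+\frac{CdS}{\sqrt n}.$$
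*If $P\in\mathcal G(S)$ and $\lambda<1$, then $\mathbb Ef_P^\lambda\le\big(1+\frac S{1-\lambda}\big)^{\lambda d/2}$.*

On the other hand, $I(P_n)\le\log n$. At $P=N(0,SI_d)\in\mathcal G(S)$, the plug-in estimator can therefore reach accuracy $\eta$ only if
$$n\ge e^{-\eta}(1+S)^{d/2}.\tag{1}$$

### B. Lower Bounds

The lower bound of [4], [5] is $\Omega(2^{\gamma d}/(\eta d))$ samples, with $\gamma>0$ depending on the noise. It embeds discrete entropy estimation [9]–[11] in a decodable codebook. We need two other arguments. In Section IV we hide information in the scales of the coordinates and use a birthday argument, as in [12]. In Section V we adapt the moment matching of [10], [11] to components that cannot be decoded.

### C. Tools

Let $O_\rho g(z)=\mathbb Eg(\rho z+\sqrt{1-\rho^2}\,G)$ and $\|g\|_p=(\mathbb E|g(G)|^p)^{1/p}$. We use one case each of Nelson's hypercontractive inequality [13] and Borell's reverse inequality [14]:
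$$\|O_{1/\sqrt3}\,g\|_4\le\|g\|_2,\qquad \|O_{1/\sqrt6}\,g\|_{-2}\ge\|g\|_{1/2}.\tag{2}$$
The second requires $g>0$.

Define a distance by taking a supremum over open halfspaces:
$$\delta(P,P')=\sup_H\big|\sqrt{P(H)}-\sqrt{P'(H)}\big|.$$
Halfspaces have VC dimension $d+1$. The relative deviation inequalities of Vapnik and Chervonenkis [15, Theorem 5.1] thus give, with probability at least $1-1/m$,
$$\delta(P,P_m)\le\delta_m:=2\sqrt{\frac{(d+1)\log(2m+1)+\log(8m)}{m}}.\tag{3}$$

Fitting a distribution on halfspaces is a classical device in robust statistics [16], [17]. One-dimensional projections were used to estimate Gaussian mixtures with a bounded number of components in [18]. Finally, Section V uses a case of the maximum diversity theorem of Leinster and Meckes [19].

## IV. New Bounds for Subgaussian Activations

### A. Halfspace Comparison - Intuition and Setup

The plug-in estimator replaces $P$ by $n$ atoms, and this discards subgaussianity. Indeed, under a law in $\mathcal G(S)$, an atom at distance $\sqrt{dS}$ from the mean has mass at most $e^{-d/2}$. We will instead fit a law that stays in the class.

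The gain comes from the following comparison. The squared distance between two smoothed laws is an integral of $e^{\langle x,x'\rangle}$. An atom paired with itself contributes a factor $e^{dS}$. Two independent subgaussian vectors contribute only $e^{O(dS^2)}$ on average. Moreover, for fixed $x$ the integrand depends on a single projection of $x'$, so halfspaces control it.

### B. Halfspace Comparison - Theorem and Proof

**Theorem 1.** *If $S\le1/20$, $P,P'\in\mathcal G(S)$ and $\delta=\delta(P,P')\le1/4$, then*
$$D(q_P\|q_{P'})\le\chi^2(q_P\|q_{P'})\le Ce^{252S^2d}\,\delta.$$

*Proof.* The first inequality is standard. Translate both laws so that $P$ is centered, and let $\mu$ be the mean of $P'$. If $\mu\ne0$, take $H=\{x:\langle\mu,x\rangle>|\mu|^2/2\}$. Both $P(H)$ and $1-P'(H)$ are at most $e^{-|\mu|^2/(8S)}$, while $|P(H)-P'(H)|\le2\delta\le1/2$. Hence $|\mu|^2\le8S\log4$.

Let $M,M'$ be the two moment generating functions. Since $\langle\alpha,\mu\rangle\le S|\alpha|^2/2+|\mu|^2/(2S)$, both are at most $256e^{S|\alpha|^2}$. So under either law, for unit $u$, $t\ge0$ and $0\le4\theta S\le1/2$,
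$$\Pr(\langle u,X\rangle\ge t)\le256e^{-t^2/(4S)},$$
$$\mathbb Ee^{\theta|X|^2}=\mathbb Ee^{\sqrt{2\theta}\langle G,X\rangle}\le256(1-4\theta S)^{-d/2}\le256e^{4\theta Sd}.\tag{4}$$

For $H=\{\langle u,x\rangle>t\}$ with $t\ge0$, we get
$$|P(H)-P'(H)|\le\delta\big(\sqrt{P(H)}+\sqrt{P'(H)}\big)\le32\delta e^{-t^2/(8S)}.$$
The opposite halfspace gives the same final bound for almost every $t<0$. Integrating the tails,
$$|M(\alpha)-M'(\alpha)|\le32\delta\int_{\mathbb R}|\alpha|e^{|\alpha|t-t^2/(8S)}dt\le C\delta e^{3S|\alpha|^2}.\tag{5}$$

Now put $\ell_\beta(z)=\int e^{\beta\langle x,z\rangle-\beta^2|x|^2/2}dP(x)$, and define $\ell'_\beta$ from $P'$ in the same way. Gaussian integration gives
$$\ell_1=q_P/\varphi,\qquad O_\rho\ell_\beta=\ell_{\rho\beta},\qquad \mathbb E[\ell_\beta(G)\ell'_\beta(G)]=\iint e^{\beta^2\langle x,x'\rangle}dP\,dP'.$$
By (2), (5) and (4),
$$\|\ell_1-\ell_1'\|_4^2\le\int\big(M(3x)-M'(3x)\big)\,d(P-P')(x)\le C\delta e^{108S^2d}.$$

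Next let $g=\ell'_{\sqrt6}$. Hölder's inequality gives $1=\mathbb Eg\le(\mathbb E\sqrt g)^{2/3}(\mathbb Eg^2)^{1/3}$. By the reverse inequality in (2), followed by (4),
$$\|1/\ell_1'\|_2\le(\mathbb E\sqrt g)^{-2}\le\mathbb Eg^2=\int M'(6x)\,dP'(x)\le Ce^{144S^2d}.$$
The theorem now follows from the Cauchy–Schwarz bound
$$\chi^2(q_P\|q_{P'})=\mathbb E\frac{(\ell_1-\ell_1')^2}{\ell_1'}(G)\le\|\ell_1-\ell_1'\|_4^2\,\|1/\ell_1'\|_2.\qquad\blacksquare$$

### C. Bounding the Risk - The Upper Bound

**Construction 1.** Let $m=\lfloor n/2\rfloor$, and form $P_m$ from the first $m$ samples. Choose $\hat P\in\mathcal G(S)$ with $\delta(\hat P,P_m)\le\delta_m$. If there is none, take the point mass at zero. Draw independent standard Gaussians $G_i$, and output
$$-\frac1m\sum_{i=m+1}^{2m}\log q_{\hat P}(X_i+G_i)-\frac d2\log(2\pi e),$$
clipped to $[0,dR_0]$.

Rational halfspaces suffice in the definition of $\delta$. The constraint on $\hat P$ is therefore Borel and admits a universally measurable selection.

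**Theorem 2.** *For all $n,d,S$,*
$$\mathrm{Risk}_n(\mathcal G(S))\le\frac{Cd^2(1+S^2)^{Cd}}{\sqrt n}.$$

*Proof.* If $S>1/20$, apply Lemma 1 with $\lambda=1/2$. If $S\le1/20$ and $\log n\ge d$, apply it with $\lambda=2/3$. Its first term is then at most $\frac32e^{Sd}n^{-2/3}\le\frac32n^{-1/2}$.

In the remaining case, $S\le1/20$ and $\log n<d$. If $n\le Cd^2$, the estimator $0$ already meets the bound. So we may assume that $\delta_m\le Cd/\sqrt n\le1/8$, and we use Construction 1.

The event that (3) fails contributes at most $dR_0/m$ to the risk. When (3) holds, $P$ itself is a feasible choice, so $\delta(P,\hat P)\le2\delta_m$. Condition on such a first half of the sample. Before clipping, the output has mean $I(P)+D(q_P\|q_{\hat P})$. By Theorem 1, its bias is at most $Ce^{252S^2d}d/\sqrt n$.

For the variance, center the coordinates at the mean of $P$. The proof of Theorem 1 bounds the mean of $\hat P$, so $\int|x|^2d\hat P\le Cd$. By Jensen's inequality,
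$$0\le-\log q_{\hat P}(z)-\tfrac d2\log(2\pi)\le\tfrac12\int|z-x|^2d\hat P(x)\le|z|^2+Cd.$$
Since $\mathbb E|Z|^4\le Cd^2$, the standard deviation of the average is at most $Cd/\sqrt n$. ∎

### D. Bounding the Risk - The Lower Bound

**Lemma 2.** *Let $U_1$ be uniform on $[0,\sqrt S]$, let $\xi_1$ be a uniform sign, and let $G_1\sim N(0,1)$, all independent. Then $I(U_1;\xi_1U_1+G_1)\ge c\log(1+S^2)$.*

**Theorem 3.** *If $n\le c(1+S^2)^{cd}/\sqrt d$, then*
$$\mathrm{Risk}_n(\mathcal G(S))\ge\max\{1,\ cd\log(1+S^2)\}.$$

*Proof.* For $u\in[0,\sqrt S]^d$, let $P^u$ be the law of $(\xi_1u_1,\dots,\xi_du_d)$, with independent uniform signs. Each $P^u$ is centered and belongs to $\mathcal G(S)$, so every mixture of these laws does too.

Let $\bar P$ be the mixture over a uniform $U$, and put $J=I(U;Z)$. Lemma 2 gives $J\ge cd\log(1+S^2)$. Let $\tilde P$ be the equal mixture of $N=\lceil e^{J/2}\rceil$ components, whose parameters are independent copies of $U$. By the chain rule,
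$$I(\bar P)=J+\mathbb EI(P^U),\qquad\mathbb EI(\tilde P)\le\log N+\mathbb EI(P^U).$$

Draw $\tilde P$, and then draw $n$ samples from it. Conditional on no component being used twice, the samples have law $\bar P^{\otimes n}$. A repetition has probability at most $n^2/(2N)$. Comparing the means of a clipped estimator in the two experiments gives
$$2\,\mathrm{Risk}_n(\mathcal G(S))\ge J-\log N-\frac{dR_0n^2}{2N}.$$

If the constant in the theorem is small enough, its hypothesis implies $1\le n\le ce^{J/4}/\sqrt d$, and hence $J\ge8$. Then $\log N\le5J/8$. Also $R_0\le CJ$, as one sees by treating $S\le1$ and $S>1$ separately. The last term above is thus at most $Cc^2J\le J/8$. So the risk is at least $J/8$. ∎

### E. Some Insights

**Corollary 1.** *For $0<\eta<1$, the least $n$ with $\mathrm{Risk}_n(\mathcal G(S))\le\eta$ satisfies*
$$\frac{c(1+S^2)^{cd}}{\sqrt d}\le n\le\frac{Cd^4(1+S^2)^{Cd}}{\eta^2}.$$

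At fixed accuracy, polynomially many samples therefore suffice if and only if
$$\sigma=\Omega\big(K(d/\log d)^{1/4}\big).$$
By (1), the plug-in estimator requires the much stronger noise $\sigma=\Omega(K(d/\log d)^{1/2})$. For every sufficiently small fixed $S$, it is suboptimal by a factor exponential in $d$.

## V. New Bounds for Bounded Activations

In this section $S>0$ is fixed and $d\to\infty$.

### A. The Exponent - Setting

For $k\ge0$, let $b(k)$ be the nonnegative solution of $b(1+b)=k^2$. Put $\Psi(k)=b(k)-\frac12\log(1+b(k))$. Differentiation shows that $k\Psi'(k)=b(k)$ and that
$$\Psi(k)=\max_{|t|<1}\Big[kt+\tfrac12\log(1-t^2)\Big]=\min_{r\ge0}\Big[\frac{k^2}{2(1+r)}+\frac r2-\tfrac12\log(1+r)\Big].\tag{6}$$
For $k>0$, the optimizers are $t=b(k)/k$ and $r=b(k)$.

**Definition 1.** For $0\le\lambda\le1$, let $\Lambda(\lambda)=\Lambda_S(\lambda)=\max_{v>0}F(v)$, where
$$F(v)=\tfrac12(\log v+1-v-S)+\Psi\big((1+\lambda)\sqrt{Sv}\big)-\lambda\Psi\big(\sqrt{Sv}\big).$$

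**Lemma 3.** *The maximizer $v_\lambda$ is unique and continuous in $\lambda$. Put*
$$k_\lambda=\sqrt{Sv_\lambda},\qquad a_\lambda=b\big((1+\lambda)k_\lambda\big),\qquad R_\lambda=\frac{a_\lambda}{1+\lambda}-\Psi(k_\lambda).$$

1. *$\Lambda$ is convex, $\Lambda(0)=0$ and $\Lambda'(\lambda)=R_\lambda$. At $\lambda=0$ this agrees with $R_0=\frac12\log(1+S)$.*
2. *$\Lambda_S(\lambda)$ is nondecreasing in $S$.*
3. *$R_1<2\Lambda(1)\le a_1/2$.*

### B. The Worst Input - Intuition and Setup

By Lemma 1, we must maximize $\mathbb Ef_P^\lambda$ over $P$. The difficulty is that $q_P$ appears in a denominator, so an irregular $P$ might gain by leaving holes in $q_P$. We will show that on each sphere the denominator dominates a smoothing of the numerator by a positive definite kernel. The maximum diversity theorem then rules out any gain.

Let $\omega$ be the uniform law on the unit sphere. One coordinate has density proportional to $(1-t^2)^{(d-3)/2}$. By Laplace's method and (6),
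$$\Xi(k):=\int e^{dky_1}d\omega(y)=e^{d\Psi(k)+o(d)},$$
uniformly for bounded $k$. Define the kernel
$$W_k(y,y')=e^{dk\langle y,y'\rangle}/\Xi(k),$$
and write $W_k\mu(y)=\int W_k(y,y')\,d\mu(y')$. The next lemma is the case of [19] that we need.

**Lemma 4.** *Every probability measure $\mu$ on the unit sphere satisfies $\int(W_k\mu)^{-1}d\mu\le1$.*

**Lemma 5.** *Fix $0<\lambda\le1$ and $k_{\max}$. For each $k\in(0,k_{\max}]$ there is $k'>0$ such that*
$$\int W_{k'}(y,y')\,W_{(1+\lambda)k}(y',x)\,d\omega(y')\le e^{o(d)}W_k(y,x),$$
*uniformly in $k$ and in the unit vectors $x,y$.*

### C. The Worst Input - Theorem and Proof

Let $P^*$ be the uniform law on the sphere of radius $\sqrt{dS}$.

**Theorem 4.** *For $0<\lambda\le1$,*
$$\sup_{P\in\mathcal B(S)}\mathbb Ef_P^\lambda=e^{d\Lambda(\lambda)+o(d)},$$
*and $P^*$ attains this exponent.*

*Proof.* We have $\mathbb Ef_P^\lambda=\int g_P(z)\,dz$, where
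$$g_P(z)=q_P(z)^{-\lambda}\int\varphi(z-x)^{1+\lambda}dP(x).$$
For $P\in\mathcal B(S)$, we have $g_P(z)\le\varphi(z)\exp(3\sqrt{dS}|z|+3dS/2)$. So if $A=A(S)$ is large enough, the region $|z|>A\sqrt d$ contributes at most $1$. Since $\Lambda\ge0$, we can discard it.

Suppose first that $P$ lies on a sphere of radius $\sqrt{ds}$, with $0<s\le S$. Let $\nu$ be the law of its direction. Write $z=\sqrt{dv}\,y$ with $|y|=1$, and put $k=\sqrt{sv}$. Then
$$g_P(z)=\varphi(z)e^{-ds/2}\,\frac{\Xi((1+\lambda)k)}{\Xi(k)^\lambda}\cdot\frac{W_{(1+\lambda)k}\nu(y)}{(W_k\nu(y))^\lambda}.$$
Let $\mu$ be the probability measure with $\omega$-density $W_{(1+\lambda)k}\nu$. Lemma 5 gives $W_{k'}\mu\le e^{o(d)}W_k\nu$. By Jensen's inequality and Lemma 4, the $\omega$-average of the last fraction is
$$\int(W_k\nu)^{-\lambda}d\mu\le e^{o(d)}\Big(\int(W_{k'}\mu)^{-1}d\mu\Big)^\lambda\le e^{o(d)}.$$

The density of $|G|^2/d$ is $e^{o(d)}v^{-1}(ve^{1-v})^{d/2}$. Write $F_s$ for $F$ with $s$ in place of $S$. The integral of $g_P$ over $|z|\le A\sqrt d$ is then at most
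$$e^{o(d)}\int_0^{A^2}v^{-1}e^{dF_s(v)}dv\le e^{d\Lambda_s(\lambda)+o(d)}\le e^{d\Lambda_S(\lambda)+o(d)}.$$
Here we used the boundedness of $v^{-1}e^{2F_s(v)}$ on this range, and then Lemma 3. The estimate is uniform in $s$ and $\nu$.

For general $P$, cut the ball into $d$ shells of width $\sqrt{S/d}$. Write $P=\sum_jp_jP^{(j)}$ accordingly, omitting empty shells. Since $q_P\ge p_jq_{P^{(j)}}$,
$$g_P\le\sum_jp_j^{1-\lambda}g_{P^{(j)}}\le\sum_jg_{P^{(j)}}.$$
Move each point radially to the outer boundary of its shell, in any direction if it is the origin. For $|z|\le A\sqrt d$, this changes $\log\varphi(z-x)$ by $O(1)$. The spherical case now gives the upper bound.

For the lower bound take $P=P^*$. Let $V=|Z|^2/d$, and let $T$ be the cosine of the angle between $X$ and $Z$. Polar coordinates show that $(V,T)$ has density
$$\exp\Big(d\Big[\tfrac12(\log v+1-v-S)+\sqrt{Sv}\,t+\tfrac12\log(1-t^2)\Big]+o(d)\Big),$$
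locally uniformly on $(0,\infty)\times(-1,1)$. Also,
$$\langle X,Z\rangle=d\sqrt{SV}\,T,\qquad\log f_{P^*}=\langle X,Z\rangle-\log\Xi(\sqrt{SV}).$$
At $v=v_\lambda$ and $t=a_\lambda/((1+\lambda)k_\lambda)$, the square bracket equals $\Lambda(\lambda)-\lambda R_\lambda$, by (6).

Given $\epsilon>0$, let $\mathcal A$ be the event that $(V,T)$ lies in a sufficiently small fixed neighborhood of this point. Then
$$\Pr(\mathcal A)\ge e^{-d(\lambda R_\lambda-\Lambda(\lambda))-o(d)}.\tag{7}$$
On $\mathcal A$, for large $d$,
$$\log f_{P^*}\ge d(R_\lambda-\epsilon),\qquad\langle X,Z\rangle\ge d\Big(\frac{a_\lambda}{1+\lambda}-\epsilon\Big).\tag{8}$$
Hence $\mathbb Ef_{P^*}^\lambda\ge e^{d(\Lambda(\lambda)-\epsilon)-o(d)}$. Let $\epsilon\to0$. ∎

The derivation of (7) and (8) also applies at $\lambda=0$.

### D. Bounding the Risk - The Exact Exponent

One more lemma converts a tail of $f_P$ into a lower bound for every estimator.

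**Lemma 6.** *For each integer $L\ge1$ there are $c_L,C_L>0$ such that, for all $n,d,S$ and $P\in\mathcal B(S)$,*
$$\mathrm{Risk}_n(\mathcal B(S))\ge c_L\Pr\big(f_P\ge n^{1+3/L}\big)-\frac{C_L(1+dS)}n.$$

**Theorem 5.** *Let $n=e^{dR+o(d)}$ with $R>0$. Then $\mathrm{Risk}_n(\mathcal B(S))=e^{-dE(R)+o(d)}$, where*
$$E(R)=\min\Big\{\frac R2,\ \max_{0\le\lambda\le1}\big[\lambda R-\Lambda(\lambda)\big]\Big\}.$$
*The plug-in estimator attains this exponent.*

*Proof.* The upper bound follows from Lemma 1 and Theorem 4. For $\lambda=0$ we use the trivial bound $dR_0$.

Write $B(R)$ for the inner maximum. It is convex, vanishes at zero, and equals $R-\Lambda(1)$ for $R\ge R_1$. Since $R_1<2\Lambda(1)$, we have $B(R)\le R/2$ for $R\le2\Lambda(1)$, and $B(R)\ge R/2$ beyond that point.

Suppose that $R<2\Lambda(1)$, and fix $\rho$ with $R<\rho<\min\{2R,2\Lambda(1)\}$. Choose $\lambda$ and $\gamma$ as follows.

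- If $\rho\le R_0$, take $\lambda=\gamma=0$.
- If $R_0<\rho\le R_1$, take $\gamma=0$ and $\lambda$ with $R_\lambda=\rho$.
- If $\rho>R_1$, take $\lambda=1$ and $\gamma=\rho-R_1$.

In each case,
$$R_\lambda+\gamma\ge\rho,\qquad\frac{a_\lambda}{1+\lambda}\ge\rho,\qquad\gamma+\lambda R_\lambda-\Lambda(\lambda)\le B(\rho).$$
The middle inequality follows from $\Psi\ge0$ in the first two cases, and from part 3 of Lemma 3 in the third.

Fix $x_0$ with $|x_0|^2=dS$. Let $P$ draw from $P^*$ with probability $e^{-d\gamma}$, and return $x_0$ otherwise. For $|x|^2=dS$,
$$\frac1{f_P(x,z)}\le\frac{e^{-d\gamma}}{f_{P^*}(x,z)}+e^{\langle x_0,z\rangle-\langle x,z\rangle}.$$
Under $P^*$, the map $(X,Z)\mapsto(-X,-Z)$ preserves both the law and the event $\mathcal A$. So $\langle x_0,Z\rangle\le0$ on at least half of $\mathcal A$. By (7) and (8),
$$\Pr\big(f_P\ge\tfrac12e^{d(\rho-\epsilon)}\big)\ge e^{-dB(\rho)-o(d)}.$$
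Choose $\epsilon$ and $L$ with $R(1+3/L)<\rho-\epsilon$, and apply Lemma 6. Its error term is negligible because $B(\rho)\le\rho/2<R$. Letting $\rho\downarrow R$ settles this range.

For $R\ge2\Lambda(1)$, put mass $p$ at $x_0$ and mass $1-p$ at the origin. The information is concave in $p$ and converges to the binary entropy as $d\to\infty$. For large $d$, its slope on $[0,1/4]$ is therefore at least some $c>0$. The $n$-sample laws at $p=1/4-1/(8\sqrt n)$ and $p=1/4$ have divergence at most $1/12$. Le Cam's two-point bound gives risk at least $c/\sqrt n$. ∎

### E. Some Insights

The exponent has four phases. The last column evaluates their boundaries at $S=1$.

| Sampling rate $R$ | $E(R)$ | Range at $S=1$ |
|---|---|---|
| $(0,R_0]$ | $0$ | up to $0.347$ |
| $[R_0,R_1]$ | $\lambda R-\Lambda(\lambda)$, where $R_\lambda=R$ | $0.347$ to $0.582$ |
| $[R_1,2\Lambda(1)]$ | $R-\Lambda(1)$ | $0.582$ to $0.964$ |
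| $[2\Lambda(1),\infty)$ | $R/2$ | from $0.964$ |

We also obtain the best possible bases for two bounds of the kind proved in [5].

**Corollary 2.** *We have*
$$\sup_n\sqrt n\,\mathrm{Risk}_n(\mathcal B(S))=e^{d\Lambda(1/2)+o(d)},$$
$$\sup_{P\in\mathcal B(S)}\mathbb E\chi^2(q_{P_n}\|q_P)=\frac{e^{d\Lambda(1)+o(d)}}n.$$

*Proof.* For the first statement, use Lemma 1 and Theorem 4 at $\lambda=1/2$, and Theorem 5 at $R=R_{1/2}$. For the second, use Theorem 4 and the identity $\mathbb E\chi^2(q_{P_n}\|q_P)=(\mathbb Ef_P-1)/n$ of [5, Lemma 1]. ∎

At $S=1$, the optimal base in the first statement is about $1.24$. The exponent in the second is about $0.482$, where [5, Corollary 1] gives $4$.

## VI. Conclusion

We have determined how the cost of estimating the information in a Gaussian-noise layer depends on its width, for two classes of activations. On a ball, the risk has an explicit exponent, which the plug-in estimator attains. On the subgaussian class, the sample complexity is $(1+S^2)^{\Theta(d)}$ up to polynomial factors, and the plug-in estimator is exponentially suboptimal under strong noise.

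Three questions remain. Our subgaussian bounds match only up to an absolute constant in the exponent. Construction 1 comes with no running-time guarantee. We also do not determine the exact exponent for activations in a cube, since the proof of Theorem 4 uses rotational symmetry.

## Appendix

### A. Proof of Lemma 1

Since $\mathbb Eq_{P_n}=q_P$, we have $I(P)-\mathbb EI(P_n)=\mathbb ED(q_{P_n}\|q_P)\ge0$. With $Z=X_1+G$, symmetry shows that this equals $\mathbb E\log\big(\frac1n\sum_jf_P(X_j,Z)\big)$. Given $(X_1,Z)$, each summand with $j\ge2$ has mean one. By Jensen's inequality, the bias is at most
$$\mathbb E\log(1+f_P/n)\le\mathbb Ef_P^\lambda/(\lambda n^\lambda).$$

Now replace $X_1$ by an independent copy $X'$, changing $q=q_{P_n}$ to $q'$. Using $h(q')\le-\int q'\log q$ and the convexity of divergence,
$$h(q')-h(q)\le\frac1nD\big(\varphi(\cdot-X')\,\|\,q\big)\le\frac1{2n^2}\sum_j|X'-X_j|^2.$$
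The Efron–Stein inequality gives $\operatorname{Var}I(P_n)\le\mathbb E|X-X'|^4/(4n)\le Cd^2S^2/n$.

For the moment bound, center $P$ and put $r=1/(1-\lambda)$ and $s=S+1/r$. Let $p$ be the density of $X+G/\sqrt r$, whose law belongs to $\mathcal G(s)$. Hölder's inequality gives
$$\mathbb Ef_P^\lambda\le\int\Big(\int\varphi(z-x)^rdP(x)\Big)^{1/r}dz=(2\pi)^{-\lambda d/2}r^{-d/(2r)}\int p^{1/r}.$$
The Gaussian averaging used in (4) gives $\int p(z)e^{\lambda|z|^2/(2s)}dz\le r^{d/2}$. A second application of Hölder's inequality yields $\int p^{1/r}\le r^{d/(2r)}(2\pi rs)^{\lambda d/2}$. Thus $\mathbb Ef_P^\lambda\le(1+rS)^{\lambda d/2}$. ∎

### B. Proof of Lemma 2

Let $Z_1=\xi_1U_1+G_1$. We have $\mathbb E[\cos Z_1\mid U_1]=e^{-1/2}\cos U_1$, so Pinsker's inequality gives
$$I(U_1;Z_1)\ge\operatorname{Var}(\cos U_1)/(2e).$$
This variance is positive and continuous in $S$. It is asymptotic to $S^2/45$ at zero and tends to $1/2$ at infinity. Hence $I(U_1;Z_1)\ge c\min\{S^2,1\}$. For large $S$, use instead
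$$I(U_1;Z_1)\ge h(\xi_1U_1)-h(G_1)-\log2=\tfrac12\log\frac S{2\pi e}.\qquad\blacksquare$$

### C. Proof of Lemma 3

Write $k=\sqrt{Sv}$, $b=b(k)$ and $a=b((1+\lambda)k)$. The defining quadratics give
$$a\ge(1+\lambda)b,\qquad1+2a\le(1+\lambda)(1+2b),\qquad1+a\le(1+\lambda)(1+b).\tag{9}$$
We have
$$2F'(v)=\frac{1+a-\lambda b}v-1=S\Big[\frac1{k^2}+\frac{(1+\lambda)^2}{1+a}-\frac\lambda{1+b}\Big]-1.$$
The derivative of the bracket with respect to $k^2$ is
$$-\frac1{k^4}-\frac{(1+\lambda)^4}{(1+a)^2(1+2a)}+\frac\lambda{(1+b)^2(1+2b)},$$
which is negative by (9). Thus $F''<0$. Since $F\to-\infty$ at both ends, the maximizer is unique and depends smoothly on $(\lambda,S)$. It satisfies
$$v=1+a-\lambda b\ge1+b,\qquad S=b(1+b)/v\le v-1.$$

*Part 1.* The function $\Psi$ is convex by (6), so $\Lambda$ is convex. The envelope theorem gives $\Lambda'=R_\lambda$. At $\lambda=0$ we have $a=b=S$ and $v=1+S$, which gives the stated values.

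*Part 2.* Use $k$ as the variable of maximization. The envelope theorem gives $\partial_S\Lambda=(v-1-S)/(2S)\ge0$.

*Part 3.* At $\lambda=1$ we have $a(1+a)=4b(1+b)$ and $v=1+a-b$. So $S=a(1+a)/(4v)\ge a/4$, and
$$2\Lambda(1)=a-b-S+\log\frac{v(1+b)}{1+a}=a-b-S+\log\Big(1+b-\frac a4\Big)\le\frac{3a}4-S\le\frac a2.$$
Finally,
$$2\Lambda(1)-R_1=\frac a2-S-\log\Big(1+\frac bv\Big)+\tfrac12\log(1+b)\ge-\frac{b(a-2b)}{2v}+\frac b{2(1+b)}.$$
This is positive because $a-2b\le1/2$ by (9), and $v\ge1+b$. ∎

### D. Proof of Lemma 4

The kernel is continuous and positive, so the integral is weakly continuous in $\mu$. It is enough to treat measures on a fixed finite set $\{y_i\}$. Put $W_{ij}=W_k(y_i,y_j)$, and let the probability vector $p$ maximize $\sum_ip_i/g_i$, where $g=Wp$.

This function is homogeneous of degree zero, so its partial derivatives vanish on the support of $p$. For $j$ in the support, this says
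$$g_j^{-2}=\sum_i\frac{W_{ji}p_i}{g_j}\,g_i^{-2}.$$
The weights are positive on the support and sum to one. By the maximum principle, $g$ is constant there. The maximum value is therefore $1/(p^\top Wp)$.

The power series of the exponential shows that $W_k$ is positive semidefinite, and $W_k\omega=1$. Viewing $p$ as a measure,
$$p^\top Wp=1+\iint W_k\,d(p-\omega)\,d(p-\omega)\ge1.\qquad\blacksquare$$

### E. Proof of Lemma 5

Put $\bar k=(1+\lambda)k$, $a=b(\bar k)$ and $b=b(k)$. Define
$$a'=\frac{b(1+a)}{a-b},\qquad k'=\sqrt{a'(1+a')},\qquad r=a+a'.$$
By (9), $a'\le(1+a)/\lambda$, so $k'$ stays bounded. Direct substitution gives
$$b=\frac{aa'}{1+r},\qquad1+b=\frac{(1+a)(1+a')}{1+r},\qquad k=\frac{\bar kk'}{1+r},$$
and $\bar k^2+k'^2=r(1+r)-2aa'$.

The integral in the lemma equals $\Xi(|k'y+\bar kx|)/(\Xi(k')\Xi(\bar k))$. Using this $r$ in the minimum in (6),
$$\Psi(|k'y+\bar kx|)\le k\langle x,y\rangle+r-b-\tfrac12\log(1+r).$$
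Subtract $\Psi(k')+\Psi(\bar k)=r-\frac12\log((1+a)(1+a'))$. The right side becomes $k\langle x,y\rangle-\Psi(k)$, which is the exponent of $W_k(y,x)$. ∎

### F. Proof of Lemma 6

*The priors.* Put $N=n^{1+3/L}$. Let $\pi_0$ and $\pi_1$ be the laws of $Y/N$, where $Y\sim\mathrm{Bin}(L,1/2)$ is conditioned to be even and odd, respectively. Then
$$\int e^{-rw}d(\pi_0-\pi_1)(w)=2^{1-L}(1-e^{-r/N})^L.$$
In particular, their moments of order below $L$ agree. The functions $\psi_i(s)=\int_0^s\int e^{-rw}d\pi_i(w)\,dr$ satisfy
$$\psi_1(s)\le\psi_0(s)\le s,\qquad\psi_0(s)-\psi_1(s)\ge c_Ls\quad\text{for }s\ge N.\tag{10}$$

Define random measures $\mu_i=\pi_i(\{0\})P+\sum_{w>0}w\,\Pi_w$. Here the $\Pi_w$ are independent Poisson processes with intensities $\pi_i(\{w\})P/w$. Each $\mu_i$ is supported in the ball and has mean $P$. Its total mass $|\mu_i|$ has variance $\int w\,d\pi_i\le L/n$. For $u\ge0$,
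$$\mathbb Ee^{-\int u\,d\mu_i}=e^{-\int\psi_i(u)\,dP}.$$

*Their separation.* Let $\mathcal I(\mu)=|\mu|\,I(\mu/|\mu|)$, with $\mathcal I(0)=0$. Put $g_i(z)=\int f_P(x,z)\,d\mu_i(x)$. Then
$$\mathcal I(\mu_i)=\int D(\varphi(\cdot-x)\|q_P)\,d\mu_i(x)+|\mu_i|\log|\mu_i|-\int q_P\,g_i\log g_i.$$
The first term has mean $I(P)$, and the second has mean in $[0,L/n]$. For the third, use
$$y\log y-y+1=\int_0^\infty\big(e^{-ty}-e^{-t}+t(y-1)e^{-t}\big)\frac{dt}{t^2}.$$
The integrand is nonnegative and $\mathbb Eg_i(z)=1$. Therefore
$$\mathbb E[g_i\log g_i]=\int_0^\infty(e^{-\alpha_i}-e^{-t})\frac{dt}{t^2},\qquad\alpha_i=\int\psi_i(tf_P(x,z))\,dP(x).$$
By (10), $\alpha_1\le\alpha_0\le t$. For $t\ge1$,
$$e^{-\alpha_1}-e^{-\alpha_0}\ge e^{-t}(\alpha_0-\alpha_1)\ge c_Lte^{-t}\int f_P(x,z)\mathbf 1\{f_P(x,z)\ge N\}\,dP(x).$$
Integrating in $t$ and $z$, and decreasing $c_L$, gives
$$\mathbb E\mathcal I(\mu_0)-\mathbb E\mathcal I(\mu_1)\ge c_L\Pr(f_P\ge N)-L/n.\tag{11}$$

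*Their coupling.* Given $\mu_i$, observe a Poisson process with intensity $2n\mu_i$. Classify the points of each $\Pi_w$ by how often they are observed. By Poisson marking, the observation has the law of $\sum_{j\ge1}j\,\Pi'_j$, for independent Poisson processes $\Pi'_j$ with intensities $\beta_{ij}P$, where
$$\beta_{ij}=\frac{2n}{j!}\int(2nw)^{j-1}e^{-2nw}d\pi_i(w).$$
Expanding the exponential and using the matched moments,
$$\sum_j|\beta_{0j}-\beta_{1j}|\le2n\sum_{p\ge L}\frac{(4nL/N)^p}{p!}\le\frac{2e^{4L}}{n^2}.$$
The two observations can thus be coupled to agree except with probability $C_L/n^2$.

*The risk.* Let $\hat I\in[0,dR_0]$ have worst-case risk $\varepsilon$, and let $K$ be the number of observed points. If $K>n$, apply $\hat I$ to $n$ of them, chosen and ordered at random, and set $\Gamma=K\hat I/(2n)$. Otherwise set $\Gamma=0$.

Given $\mu_i$ and $K$, the points are independent with law $\mu_i/|\mu_i|$. Also $\mathbb E[K\mid\mu_i]=2n|\mu_i|$ and $\operatorname{Var}K\le(2+4L)n$. By Chebyshev's inequality,
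$$|\mathbb E_i\Gamma-\mathbb E\mathcal I(\mu_i)|\le\varepsilon+dR_0\Pr(K\le n)\le\varepsilon+C_LdS/n.$$
Since $\mathbb E_i\Gamma^2\le C_L(dS)^2$, the coupling and the Cauchy–Schwarz inequality give $|\mathbb E_0\Gamma-\mathbb E_1\Gamma|\le C_LdS/n$. Combining these bounds with (11) proves the lemma. ∎
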